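\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{\bf When Local Preconditioning Gives Logarithmic Dependence on the Condition Number: Shared Step Sizes and a Classification of Block Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive methods rescale the gradient by a structured matrix that changes along the trajectory. We ask when good local preconditioning implies fast global convergence. We consider $C^2$, $L$-smooth, $\mu$-strongly convex functions whose Hessian at each point is within a factor $\kappa$ of some matrix from a given block family. This matrix may depend on the point arbitrarily. If the family assigns one step size to each block of at least two coordinates, we give a deterministic method that reaches relative accuracy $\varepsilon$ with $(2\kappa)^{O(\kappa)}\log(2L/\mu)\log(1/\varepsilon)$ exact gradients, whatever the dimension and the number of blocks. Any bound of this form needs a factor $\exp(\Omega(\sqrt\kappa))$. For Kronecker families of sufficiently large size, in contrast, $\Omega(\sqrt{L/\mu})$ queries are necessary for every $\kappa>1$, even with randomization and all derivatives. Finally, we classify all families $\bigoplus_j A_j\otimes I_{n_j}$. For fixed $\kappa>1$, the cost of reducing the error tenfold lies, up to logarithms, between two powers of $\min\{w,L/\mu\}$, where $w$ is an explicit width of the family.
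\end{abstract}

\section{Introduction}
We consider the unconstrained problem
\begin{align}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{align}
where $f$ is $L$-smooth and $\mu$-strongly convex, and we write $Q=L/\mu$. Nesterov's method \cite{nesterov} solves \eqref{eq:problem} to relative accuracy $\varepsilon$ with $O(\sqrt Q\log(1/\varepsilon))$ gradients. When $Q$ is large, it is common to rescale the gradient by a changing matrix $D_k$. This matrix is diagonal in \textsc{Adam} \cite{adam}, scalar on each block of parameters in \textsc{Adam-mini} \cite{mini}, and a Kronecker product in \textsc{Shampoo} \cite{shampoo}.

Trifonov, Levin, Chezhegov and Beznosikov \cite{source} combine momentum with slowly changing diagonal matrices $eI\preceq D_k\preceq\Gamma I$. Their accelerated complexity is of order $\sqrt{Q\Gamma/e}$. Thus preconditioning worsens the guarantee, although it helps in their experiments, and they note that the dependence on $\Gamma/e$ is not polylogarithmic.

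A gain can be expected only if the preconditioner is related to the curvature. Suppose, then, that at every point some matrix of the chosen structure reduces the condition number of the Hessian to $\kappa$. The range $\Gamma/e$ of these matrices equals $Q$ up to a factor $\kappa$. Can this range be moved inside a logarithm? We show that the answer depends on the structure. The positive answer rests on a rigidity phenomenon: once every step size is shared by two coordinates, the average curvature of $f$ can change only polynomially with the scale at which it is measured.

\medskip
\noindent\textbf{Our contribution.} The results concern $C^2$ functions and exact oracles.
\begin{itemize}
\item We give a preconditioned gradient method whose complexity is logarithmic in $Q$ and independent of the dimension. It applies when $\kappa$ is fixed, the matrix factors of the preconditioner have bounded size, and each factor is repeated at least twice (Theorem~\ref{thm:upper}). Repetition can be replaced by approximate symmetry of the Bregman divergence.
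\item We prove that a large matrix factor allows no worst-case improvement over $\sqrt Q$ for any $\kappa>1$, however often it is repeated (Theorem~\ref{thm:kron}). We also show that repetition cannot simply be dropped, and that the dependence on $\kappa$ cannot be polynomial (Theorem~\ref{thm:stair}).
\item We deduce a classification of the block families defined in Section~\ref{sec:prec}, for every fixed $\kappa>1$ and up to polynomial equivalence and logarithms (Theorem~\ref{thm:class}).
\end{itemize}

\section{Related Works}
Structured families of preconditioners are analyzed in a unified way in \cite{gupta,xie,kovalev}, with acceleration in \cite{kovalev}. These guarantees compare with one fixed matrix. The same is true of multidimensional backtracking \cite{kunstner}, of near-optimal diagonal scaling \cite{jambulapati}, and of the recent bounds for an unknown diagonal metric in \cite{tyurin}. Das et al.\ \cite{das} quantify the preconditioning effect of \textsc{Adam}, mainly on quadratics. Our class contains functions for which no fixed matrix improves $Q$ at all.

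Global guarantees for position-dependent metrics usually require a Lipschitz or quasi-self-concordant Hessian, as in \cite{doikov}, or a known reference function, as in \cite{bbt}. We assume neither. The symmetry coefficient that appears in Assumption~\ref{asm:rigid}(b) is from \cite{bbt}.

Several older ideas enter the proofs. Convex functions with a bounded ratio of Hessian eigenvalues have quasiconformal gradients; see Kovalev and Maldonado \cite{km}. Proposition~\ref{prop:rigid} extends the classical power growth of such maps to block structures, where the eigenvalue ratio is unbounded. The growth argument in Lemma~\ref{lem:large} follows the pattern of positive linear programming \cite{ln,young}. Multiplicative updates of step sizes and of preconditioner factors appear in \cite{rprop,li}. Theorem~\ref{thm:kron} uses Nesterov's chain \cite{nesterov}, hidden and flattened near zero as in \cite{ws,as}; the new requirement is that every Hessian stay close to a Kronecker product. The construction for pairs in Theorem~\ref{thm:stair} is modeled on the Beurling--Ahlfors extension \cite{ba}.

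\section{Preliminaries, requirements and notations}
A point is a tuple $x=(x_1,\dots,x_J)$ of blocks $x_j\in\R^{m_j\times n_j}$. Scalar products and norms are Euclidean (Frobenius), and $\norm{y}_D^2=\ev{y,Dy}$. A \emph{multiplier} is a tuple $U=(U_j)$ with $U_j\in\R^{n_j\times n_j}$. It acts by $(yU)_j=y_jU_j$, and $|U|$ is the largest operator norm of the $U_j$. The letter $C$ denotes sufficiently large absolute constants.

\subsection{Objective function}
\begin{assumption}\label{asm:f}
The function $f$ is $C^2$, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.
\end{assumption}
The minimizer is $x^*$ and the minimum is $f^*$. We denote the Hessian form, the Bregman divergence and the second difference by
\begin{gather*}
H_x[y]=\ev{y,\nabla^2f(x)y},\qquad B_x(y)=f(x+y)-f(x)-\ev{\nabla f(x),y},\\
\Phi_x(y)=B_x(y)+B_x(-y)=f(x+y)+f(x-y)-2f(x).
\end{gather*}

\subsection{Preconditioning}\label{sec:prec}
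The family $\mathcal D$ consists of the operators $(Dy)_j=A_jy_j$ with positive definite $A_j\in\R^{m_j\times m_j}$. In other words, $D=\bigoplus_jA_j\otimes I_{n_j}$. Diagonal scaling is the case $m_j=n_j=1$. Blockwise step sizes correspond to $m_j=1$, and one-sided \textsc{Shampoo} to general $m_j,n_j$. We put
\[
m=\max_jm_j,\qquad s=\sum_{j:\,n_j=1}m_j,\qquad w=\max\{m,s\},
\]
and call $w$ the \emph{width} of the family.

\begin{assumption}[Local preconditioning]\label{asm:local}
For every $x$ there is $D(x)\in\mathcal D$ such that $\kappa^{-1}D(x)\preceq\nabla^2f(x)\preceq D(x)$.
\end{assumption}

Let $\mathcal F(\kappa,Q)$ be the class of functions that satisfy Assumptions~\ref{asm:f} and~\ref{asm:local} with $L/\mu\le Q$. For example, let $1<p<2$ and take arbitrary $D_k\in\mathcal D$ and points $c_k$. Then the finite sum
\[
f(x)=\tfrac\mu2\norm x^2+\sum\nolimits_k\big(1+\norm{D_kx-c_k}^2\big)^{p/2}
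\]
satisfies Assumption~\ref{asm:local} with $\kappa=1/(p-1)$. Its Hessian tends to $\mu I$ at infinity, so no fixed preconditioner reduces its condition number.

The upper bound needs one of two further conditions. The first concerns only the family.
\begin{assumption}\label{asm:rigid}
Either \textup{(a)} $n_j\ge2$ for all $j$, or \textup{(b)} $B_x(y-x)\le\kappa B_y(x-y)$ for all $x,y$.
\end{assumption}

\subsection{Oracles}
Algorithms know $\mu$, $L$, $\kappa$ and the block sizes. A \emph{local oracle} gives the same answer at $x$ for any two functions that agree near $x$. It may return all existing derivatives and a best matrix $D(x)$. We say that a class \emph{needs $N$ queries} if the following holds. For every randomized algorithm that makes fewer than $N$ queries to a local oracle, there is $f$ in the class for which the output $\hat x$ satisfies
\[
f(\hat x)-f^*\ge\tfrac16\big(f(0)-f^*\big)>0
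\]
with probability at least $9/10$.

\section{Algorithms and Theoretical Results}
Algorithm~\ref{alg} fits a preconditioner at the current point $x$ and then takes one preconditioned step. It uses gradients only and is not given $D(x)$. Its parameters are
\[
K=8m\kappa,\quad \eta=K^{-3(\kappa+1)},\quad T=\big\lceil 8m\eta^{-1}\ln(K^3Q)\big\rceil,\quad q=2^{1/(4\kappa)},\quad i_0=\lceil1+4\kappa\log_2\kappa\rceil.
\]
Curvature is measured by the function
\[
P(y)=\sum_{i=0}^{i_0}2^{-i}\Phi_x(q^iy),\qquad
\nabla P(y)=\sum_{i=0}^{i_0}\Big(\frac q2\Big)^i\big(\nabla f(x+q^iy)-\nabla f(x-q^iy)\big).
\]

\begin{algorithm}[ht]
\caption{\textsc{Fitted Preconditioned Step}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE point $x$
\STATE $g=\nabla f(x)$; \ $R_j=r_jI_{m_j}$, where $r_j=\norm{g_j}/(16m\kappa^3L)$; \ $W_0=\sum_j\norm{R_j^\top g_j}$
\FOR{$t=0,1,\dots,T-1$}
\STATE form probes $y^1,\dots,y^m$: $y^k_j=R_je_ke_1^\top$ if $k\le m_j$, and $y^k_j=0$ otherwise
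\STATE let $F_j\in\R^{m_j\times m_j}$ have columns $[\nabla P(y^k)]_je_1$, and let $S_j=R_j^\top F_j$
\STATE let $O_j$ be an orthogonal polar factor of $S_j$, and $b_j$ a unit vector minimizing $\norm{S_jb_j}$
\STATE $\chi_j=1$ if $\norm{S_jb_j}<\norm{R_j^\top g_j}/K$, and $\chi_j=0$ otherwise
\STATE $R_j\leftarrow R_j(I+\eta Z_j)$, where $Z_j=\chi_jb_jb_j^\top-O_j/(2m)$; \ $W_{t+1}=\sum_j\norm{R_j^\top g_j}$
\ENDFOR
\STATE restore the matrices $R_j$ for which $W=\max_{0\le t\le T}W_t$ was attained
\RETURN $x^+=x-p$, where $p_j=R_jR_j^\top g_j/(m\kappa\norm{R_j^\top g_j})$, and $p_j=0$ if $g_j=0$
\end{algorithmic}
\end{algorithm}

For $m=1$ there is one probing radius per block. The term $\chi_j$ enlarges the radius as long as the probe changes the gradient of that block by only a small fraction.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asm:f}, \ref{asm:local} and~\ref{asm:rigid}, Algorithm~\ref{alg} evaluates at most $K^{3\kappa+6}\ln(K^3Q)$ gradients, and
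\[
f(x^+)-f^*\le\big(1-K^{-4\kappa-8}\big)\big(f(x)-f^*\big).
\]
\end{theorem}

Repeating the step gives the following complexity.
\begin{corollary}\label{cor}
Under the same assumptions, for $0<\varepsilon\le1/2$, a point with $f(x)-f^*\le\varepsilon(f(x^0)-f^*)$ is found with
\[
O\Big((8m\kappa)^{7\kappa+14}\,\ln(8m\kappa Q)\,\ln\frac1\varepsilon\Big)
\]
gradients. The bound does not depend on $J$ or on the $n_j$.
\end{corollary}

We turn to lower bounds. In the next two theorems $N\ge2$ is an integer, $\kappa>1$ and $\delta=\min\{\kappa-1,1\}$.

\begin{theorem}\label{thm:kron}
If $m\ge(CN)^{C/\delta}$, then $\mathcal F(\kappa,34N^2)$ needs $N$ queries, whatever the $n_j$.
\end{theorem}

\begin{theorem}\label{thm:stair}
\textup{(a)} If $\min\{s,Q\}\ge(CN)^{C/\delta}$, then $\mathcal F(\kappa,Q)$ needs $N$ queries.

\textup{(b)} If all blocks have size $1\times2$ and $J\ge N^C$, then $\mathcal F(C\ln^2N,N^C)$ needs $N$ queries.
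\end{theorem}

Let $\mathrm{Comp}$ be the least number of queries with which some randomized algorithm reduces the initial error tenfold, with probability at least $1/2$, on every $f\in\mathcal F(\kappa,Q)$.

\begin{theorem}\label{thm:class}
For every $\kappa>1$ there are $c_\kappa,C_\kappa>0$ such that, for all block sizes and all $Q\ge1$,
\[
c_\kappa\min\{w,Q\}^{c_\kappa}-1\;\le\;\mathrm{Comp}\;\le\;C_\kappa\min\{w,Q\}^{C_\kappa}\ln^3(2Q).
\]
The lower bound holds for every local oracle. The upper bound is attained deterministically with function values and gradients.
\end{theorem}

\section{Discussion of the results}
Three points deserve comment.
\begin{enumerate}
\item \textbf{The factor $\Gamma/e$.} If $eI\preceq D(x)\preceq\Gamma I$, one can take $Q=\kappa\Gamma/e$. Conversely, $\mu I\preceq D(x)\preceq\kappa LI$. Hence, for fixed $\kappa>1$ and unrestricted dimension, the worst-case dependence on the range of the preconditioner is as follows.
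\begin{center}
\begin{tabular}{ll}
\hline
Family & Dependence on $\Gamma/e$\\ \hline
One step size per block of at least two coordinates & $O(\log(\Gamma/e))$\\
Diagonal, under Assumption~\ref{asm:rigid}(b) & $O(\log(\Gamma/e))$\\
Diagonal & polynomial\\
Kronecker product or full matrix & $\Theta(\sqrt{\Gamma/e})$\\ \hline
\end{tabular}
\end{center}
The last row includes two-sided products $A\otimes A'$, since they contain $A\otimes I$. In that row, Nesterov's method without preconditioning already has the optimal dependence.

\item \textbf{The local condition number.} In Theorem~\ref{thm:stair}(b) we have $N=\exp(\Omega(\sqrt\kappa))$ and $\ln Q=O(\sqrt\kappa)$. So a bound that is logarithmic in $Q$ must carry a factor $\exp(\Omega(\sqrt\kappa))$. For $m=1$, Corollary~\ref{cor} has $\exp(O(\kappa\ln2\kappa))$. We do not close this gap, and the exponents in Theorem~\ref{thm:class} do not match.

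\item \textbf{Scope.} A smaller family makes Assumption~\ref{asm:local} stronger. The results therefore compare hypotheses on the Hessian, and they do not rank optimizers on a given function. The constants of Algorithm~\ref{alg} are too large for direct use, and we report no experiments.
\end{enumerate}

\section{Conclusion}
For fixed $\kappa>1$, block families of bounded width turn good local conditioning into a global complexity that is polylogarithmic in $Q$, and families of unbounded width do not. In particular, any number of blockwise step sizes can be fitted at logarithmic cost when each block has at least two coordinates. The sharp dependence on $\kappa$, a practical single-loop method and stochastic gradients remain open.

\appendix
\section{Supplementary materials}
Call a function \emph{admissible} if it satisfies Assumptions~\ref{asm:f}--\ref{asm:rigid} with the given $\kappa$ and some $\mu,L$. The family $\mathcal D$ is a convex cone closed under inversion. Hence admissibility is preserved by positive combinations, addition of affine functions, substitutions $y\mapsto x+ty$ with real $t\ne0$, and Legendre conjugation. For the last operation, recall that conjugation inverts Hessians and exchanges the arguments of the Bregman divergence.

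In the next three propositions $f$ is admissible and $x$ is arbitrary.

\begin{proposition}[Parallelogram inequality]\label{prop:par}
If $|U|\le\kappa^{-1/2}$, then $\Phi_x(yU)\le\Phi_x(y)$.
\end{proposition}
\begin{proof}
Let $u=yU$. At every point $z$,
\[
H_z[u]\le\norm u_{D(z)}^2\le\kappa^{-1}\norm y_{D(z)}^2\le H_z[y].
\]
The mixed derivative of $(\alpha,\beta)\mapsto f(x-y+\alpha(y+u)+\beta(y-u))$ has the form $H_z[y]-H_z[u]$, so it is nonnegative. Its integral over $[0,1]^2$ is $\Phi_x(y)-\Phi_x(u)$.
\end{proof}

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\omega(t)=\max\{t^{1+1/\kappa},t^{1+\kappa}\}$. For every multiplier $U$,
\[
\Phi_x(yU)\le\omega(\kappa|U|)\,\Phi_x(y).
\]
\end{proposition}
\begin{proof}
Suppose that Assumption~\ref{asm:rigid}(a) holds. Let $O$ be a multiplier with independent Haar orthogonal blocks, and put $M(z)=\E B_x(zO)=\frac12\E\Phi_x(zO)$. Fix $z\ne0$ and let $\varphi(r)=M(rz)$. Then
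\[
\varphi''(r)=\E H_{x+rzO}[zO].
\]
Independently of $O$, let $\Omega_j=\sqrt{n_j/2}\,(e_ke_l^\top-e_le_k^\top)$ for a uniformly random pair $k<l$. This is where $n_j\ge2$ is used. The matrix $\Omega_j$ is skew-symmetric, and $\E\Omega_j\Omega_j^\top=-\E\Omega_j^2=I$. By Haar invariance, $\E B_x(rzO\exp(\alpha\Omega))$ does not depend on $\alpha$. Differentiating twice at $\alpha=0$ gives
\[
\varphi'(r)=r\,\E H_{x+rzO}[zO\Omega].
\]
Condition on $O$ and let $D=D(x+rzO)$. We have $\E_\Omega\norm{zO\Omega}_D^2=\norm{zO}_D^2$. So both $H_{x+rzO}[zO]$ and $\E_\Omega H_{x+rzO}[zO\Omega]$ lie between $\kappa^{-1}\norm{zO}_D^2$ and $\norm{zO}_D^2$. It follows that $1/\kappa\le r\varphi''(r)/\varphi'(r)\le\kappa$, and hence
\[
\varphi'(tr)\le\max\{t^{1/\kappa},t^\kappa\}\,\varphi'(r)\qquad(t,r>0).
\]
Integrating over $r\in[0,1]$ gives $M(tz)\le\omega(t)M(z)$. Two applications of Proposition~\ref{prop:par} now yield
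\[
\Phi_x(yU)\le2M(\sqrt\kappa\,|U|\,y)\le2\,\omega(\kappa|U|)\,M(y/\sqrt\kappa)\le\omega(\kappa|U|)\,\Phi_x(y).
\]

Under Assumption~\ref{asm:rigid}(b), take $\varphi(r)=B_x(rz)$. Then $r\varphi'(r)=B_x(rz)+B_{x+rz}(-rz)$ lies between $(1+1/\kappa)\varphi(r)$ and $(1+\kappa)\varphi(r)$. Thus $B_x(tz)\le\omega(t)B_x(z)$, and
\[
\Phi_x(yU)\le\Phi_x(\sqrt\kappa\,|U|\,y)\le\omega(\kappa|U|)\,\Phi_x(y).\qedhere
\]
\end{proof}

The next statement bounds a two-sided quantity by a one-sided one.
\begin{proposition}\label{prop:one}
Let $0<\epsilon<1$ and $\tau=(\epsilon/(5\kappa))^{1+\kappa}$. Then $\Phi_x(\tau v)\le2\epsilon\tau B_x(v)$ for all $v$.
\end{proposition}
\begin{proof}
For $r\ge0$ we have $\Phi_{x+cy}(ry)=\int_\R(r-|\alpha-c|)_+H_{x+\alpha y}[y]\,d\alpha$. Compare these kernels and apply Proposition~\ref{prop:rigid}. For $|t|\le2/\epsilon$ this gives
\[
B_x(ty)\le\Phi_x(ty)\le\Phi_{x+y/2}\big((|t|+\tfrac12)y\big)\le\tau^{-1}\Phi_{x+y/2}(y/2)\le\tau^{-1}B_x(y),
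\]
where the last step uses $\Phi_{x+y/2}(y/2)=B_x(y)-2B_x(y/2)$.

The conjugate $\psi$ of $B_x$ is admissible and has minimum $\psi(0)=0$. The same chain, applied to $\psi$ at $0$, shows that $\psi(th)\le\psi(h)/\tau$ for $|t|\le2/\epsilon$.

Let $\sigma=\pm1$, $h=\nabla B_x(\sigma\tau v)$ and $a=\sigma\ev{h,v}$. Fenchel's equality reads $B_x(\sigma\tau v)+\psi(h)=\tau a$, so each summand is at most $\tau a$. By Fenchel's inequality,
\[
2a/\epsilon\le\psi(2\sigma h/\epsilon)+B_x(v)\le a+B_x(v).
\]
Therefore $a\le\epsilon B_x(v)$ and $B_x(\sigma\tau v)\le\epsilon\tau B_x(v)$. Sum over the two signs.
\end{proof}

\subsection{Proof of the upper bound}
The function $P$ is admissible and even, and $P(0)=0$. Since $q^{i_0}\le2\kappa$, and by Proposition~\ref{prop:par},
\begin{align}\label{eq:P}
\Phi_x(y)\le P(y)\le2\Phi_x(2\kappa y),\qquad P(yU)\le P(y)\ \text{ if }|U|\le1/\kappa.
\end{align}

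\begin{lemma}[Auxiliary lemma]\label{lem:aux}
For all $y,u$ and $0\le\gamma\le1/(8\kappa^2)$,
\begin{align}
\ev{\nabla P(y),u}&\le16\kappa P(y)+P(u),\label{eq:dual}\\
P(y+\gamma u)&\le P(y)+\gamma\ev{\nabla P(y),u}+5(8\kappa^2\gamma)^{1+1/\kappa}\max\{P(y),P(u)\}.\label{eq:smooth}
\end{align}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:rigid} and the choice of $i_0$,
\[
\Phi_x(q^{i_0+1}y)\le\kappa^{2\kappa}2^{(i_0+1)/2}\Phi_x(y)\le2^{i_0}\Phi_x(y).
\]
Shifting the index in the definition of $P$, we obtain
\[
P(qy)\le2P(y)+2^{-i_0}\Phi_x(q^{i_0+1}y)\le3P(y).
\]
Let $\theta=1/(8\kappa)\le1-1/q$. The point $y\pm\theta u$ is a convex combination of $qy$, $\pm u$ and $0$. Therefore $P(y\pm\theta u)\le3P(y)+\theta P(u)$. Together with $\theta\ev{\nabla P(y),u}\le P(y+\theta u)-P(y)$, this proves \eqref{eq:dual}.

It also shows that the second difference of $P$ at $y$ with increment $\theta u$ is at most $5\max\{P(y),P(u)\}$. Apply Proposition~\ref{prop:rigid} to $P$ with $U=(\gamma/\theta)I$. Since the Bregman divergence is at most the second difference, \eqref{eq:smooth} follows.
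\end{proof}

Let $\Pi_t=\sum_kP(y^k)$, where the probes are formed after $t$ updates.

\begin{lemma}[Descent lemma]\label{lem:descent}
For $0\le t\le T$ we have $\Pi_t\le W/(2\kappa)$. Moreover, $f(x^+)\le f(x)-W/(2m\kappa)$.
\end{lemma}
\begin{proof}
By \eqref{eq:P}, $\Pi_0\le8\kappa^2Lm\sum_jr_j^2=W_0/(2\kappa)$.

An update replaces $y^k$ by $y^k+\eta u^k$, where $u^k_j=\sum_l(Z_j)_{lk}y^l_j$ and entries outside the size of $Z_j$ are zero. Since $|(Z_j)_{lk}|\le2$, convexity and \eqref{eq:P} give $P(u^k/(2m\kappa))\le\Pi_t/m$. Apply \eqref{eq:smooth} with $u=u^k/(2m\kappa)$ and $\gamma=2m\kappa\eta$. We have $8\kappa^2\gamma=16m\kappa^3\eta\le K^{-3\kappa}$, so the $m$ remainders sum to at most
\[
5m\cdot16m\kappa^3\eta\cdot K^{-3}\,\Pi_t\le\frac{\eta}{4m}\Pi_t.
\]
For the linear terms, note that $\ev{S_j,O_j}$ is the nuclear norm of $S_j$, and hence at least $\tr S_j$. Also $\sum_j\tr S_j=\sum_k\ev{\nabla P(y^k),y^k}\ge\Pi_t$. By the definition of $\chi_j$,
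\[
\sum_k\ev{\nabla P(y^k),u^k}=\sum_j\ev{S_j,Z_j}\le\frac{W_t}K-\frac{\Pi_t}{2m}.
\]
Consequently
\[
\Pi_{t+1}\le\Big(1-\frac\eta{4m}\Big)\Pi_t+\frac\eta{4m}\cdot\frac{W}{2\kappa},
\]
and the first claim follows by induction.

For the restored matrices, $\ev{g,p}=W/(m\kappa)$ and $p=\frac1m\sum_ky^kU^k$. Here
\[
U^k_j=\frac{e_1e_k^\top R_j^\top g_j}{\kappa\norm{R_j^\top g_j}}\quad\text{if $k\le m_j$ and $g_j\ne0$,}
\]
and $U_j^k=0$ otherwise. Since $|U^k|\le1/\kappa$, convexity, \eqref{eq:P} and the first claim give $P(p)\le W/(2m\kappa)$. It remains to use $f(x-p)\le f(x)-\ev{g,p}+P(p)$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\Delta=f(x)-f^*>0$. Then $W/(2m\kappa)\ge K^{-4\kappa-8}\Delta$.
\end{lemma}
\begin{proof}
Put $v=x^*-x$, $a_j=|\ev{g_j,v_j}|$ and $a=\sum_ja_j$. Then
\[
a\ge-\ev{g,v}=\Delta+B_x(v),\qquad\norm v^2\le2\Delta/\mu.
\]
Blocks with $g_j=0$ have $a_j=0$ and $R_j=0$, and we omit them. All other $R_j$ remain invertible.

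We first find a round in which the blocks with $\chi_j=0$ carry a quarter of the weight $a$. The eigenvalues of $Z_j$ have modulus at most $2$, and $\tr Z_j\ge\chi_j-\frac12$. Hence
\[
\ln\det(I+\eta Z_j)\ge\eta\tr Z_j-4m\eta^2\ge\eta\big(\chi_j-\tfrac58\big).
\]
Let $\bar R_j$ be the matrix after all $T$ updates. Summing over the rounds gives
\begin{align}\label{eq:growth}
\eta\sum_{t<T}\big(\chi_{j,t}-\tfrac58\big)\le m\ln\big(1+\norm{\bar R_j}/r_j\big).
\end{align}
By \eqref{eq:P} and Lemma~\ref{lem:descent}, $\mu\sum_j\norm{\bar R_j}^2\le\Pi_T\le W/(2\kappa)\le m\Delta$. The Cauchy--Schwarz inequality then gives
\[
\sum_j\frac{a_j}a\,\frac{\norm{\bar R_j}}{r_j}\le\frac{16m\kappa^3L}\Delta\sum_j\norm{v_j}\norm{\bar R_j}\le16\sqrt2\,m^{3/2}\kappa^3Q\le K^3Q-1.
\]
Average \eqref{eq:growth} with the weights $a_j/a$, and use the concavity of the logarithm and the choice of $T$. The weighted mean of $\chi_{j,t}$ over $j$ and $t$ is at most $\frac58+\frac18$. So in some round $t$ we have $\sum_{j:\chi_j=0}a_j\ge a/4$. Fix this round.

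If $\chi_j=0$, then $S_j$ is invertible, and $E_j=S_j^{-1}R_j^\top g_j$ satisfies $\norm{E_j}\le K$ and $g_j=F_jE_j$. Therefore
\[
\ev{g_j,v_j}=\sum_{k\le m_j}\ev{[\nabla P(y^k)]_j,\;v_jE_j^\top e_ke_1^\top}.
\]
Choose a sign in each such block, and put zero in the others. This gives multipliers $U^k$ with
\[
|U^k|\le K,\qquad \frac a4\le\sum_k\ev{\nabla P(y^k),vU^k}.
\]
Take $\epsilon=K^{-3}$, the corresponding $\tau$ from Proposition~\ref{prop:one}, and $\gamma=\tau/(2\kappa^2K)$. By \eqref{eq:P} and Propositions~\ref{prop:par} and~\ref{prop:one},
\[
P(\gamma vU^k)\le2\Phi_x(\tau v)\le4\epsilon\tau a=\frac{\gamma a}{8m^2}.
\]
Now \eqref{eq:dual} and Lemma~\ref{lem:descent} give
\[
\frac{\gamma a}4\le16\kappa\Pi_t+\frac{\gamma a}8\le8W+\frac{\gamma a}8.
\]
Thus $W\ge\gamma\Delta/64$, and $W/(2m\kappa)\ge\tau K^{-4}\Delta\ge K^{-4\kappa-8}\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
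The contraction follows from Lemmas~\ref{lem:descent} and~\ref{lem:large}. The number of gradients is $1+2m(i_0+1)T$. Since $i_0+1\le4\kappa^2$ and $T\le9m\eta^{-1}\ln(K^3Q)$, this is at most $K^{3\kappa+6}\ln(K^3Q)$.
\end{proof}

\subsection{Proof of the lower bound for large factors}
Each construction hides one index $\pi_l$ in each of $N$ groups of size $\nu$. We write $[n]=\{1,\dots,n\}$ and $\epsilon=\delta/3$, so that $(1+\epsilon)/(1-\epsilon)\le1+\delta\le\kappa$. Let $\zeta$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its gradient and the operator norm of its Hessian are bounded by an absolute constant.

\begin{lemma}[Hiding lemma]\label{lem:hide}
Let functions $f_\pi$ be indexed by $\pi\in[\nu]^N$, and let $f_{\pi,k}$ depend only on $\pi_1,\dots,\pi_k$. Suppose that each point $x$ is assigned a set $\mathcal S(x)\subset[N]\times[\nu]$, independent of $\pi$, of size at most $\nu/(10N)$. Suppose that $f_\pi=f_{\pi,k}$ near $x$ whenever $(l,\pi_l)\notin\mathcal S(x)$ for all $l\ge k$. Then, for every randomized algorithm with fewer than $N$ local queries, there is $\pi$ such that its output on $f_\pi$ satisfies $(N,\pi_N)\notin\mathcal S(\hat x)$ with probability at least $9/10$.
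\end{lemma}
\begin{proof}
We may assume that the oracle returns the germ of the function. Fix the random bits, draw $\pi$ uniformly, and regard the output as the $N$th query. Consider the run in which the $k$th query $x^k$ is answered using $f_{\pi,k}$. In this run $x^k$ is independent of $\pi_k,\dots,\pi_N$. So the event that $(l,\pi_l)\in\mathcal S(x^k)$ for some $l\ge k$ has probability at most $1/(10N)$. Outside these $N$ events, the run coincides with the run on $f_\pi$. Average over the random bits and select $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kron}]
We work in a block $X\in\R^{m\times n}$ and add $\frac12\norm{x_j}^2$ for every other block. Index $N\nu$ of the rows by $[N]\times[\nu]$, and let $z_l$ be the row $(l,\pi_l)$.

\emph{Construction.} Choose a smooth $\phi:[0,\infty)\to[0,4N^2]$ that vanishes outside $[1,r_2]$, equals $4N^2$ on $[r_1,48N^2r_1]$, and satisfies
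\[
|r\phi'(r)|\le\epsilon\big(\phi(r)+\tfrac18\big).
\]
The last condition says that $\ln(\phi+\frac18)$ is $\epsilon$-Lipschitz in $\ln r$. So the choice is possible with $1\le r_1\le r_2\le(CN)^{C/\delta}$. Put $\beta=16Nr_1$ and
\begin{gather*}
\ell(z)=\int_0^{\norm z}r\phi(r)\,dr,\qquad h(X)=\sum_{l<N}\ell(z_l-z_{l+1}),\\
f_\pi(X)=\tfrac12\norm X^2-N\beta\ev{z_1,e_1}+\zeta(X/R)\,h(X).
\end{gather*}
Both $h$ and $\norm{\nabla h}$ are bounded by $(CN)^{C/\delta}$. We can therefore choose $R$ with $2N\beta\le R\le(CN)^{C/\delta}$ so that the terms of $\nabla^2f_\pi$ containing derivatives of $\zeta$ have total operator norm at most $\epsilon/2$. Take $\nu=\lceil160NR^2\rceil$. The hypothesis on $m$ ensures $N\nu\le m$.

\emph{Conditioning.} With $r=\norm z$, the matrix $\nabla^2\ell(z)-\phi(r)I$ has operator norm $|r\phi'(r)|$. Let
\[
u_l=e_{(l,\pi_l)}-e_{(l+1,\pi_{l+1})},\qquad A=I+\zeta(X/R)\sum_{l<N}\phi(\norm{z_l-z_{l+1}})\,u_lu_l^\top.
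\]
Since $\sum_lu_lu_l^\top\preceq4I$, we obtain
\[
(1-\epsilon)A\otimes I\preceq\nabla^2f_\pi(X)\preceq(1+\epsilon)A\otimes I,\qquad I\preceq A\preceq17N^2I.
\]
Hence $f_\pi\in\mathcal F(\kappa,34N^2)$.

\emph{Hiding.} If $\norm X\le2R$, let $\mathcal S(X)$ be the set of indexed rows of norm at least $\frac12$. Otherwise let it be empty. It has at most $16R^2$ elements. Define $f_{\pi,k}$ by keeping only the terms $l<k$ of $h$. Since $\ell$ vanishes on the unit ball, Lemma~\ref{lem:hide} applies.

\emph{Gap.} We have $f_\pi(0)=0$. Taking all $z_l=\beta e_1$ and all other rows zero gives $f^*\le-N\beta^2/2$. Suppose that $f_\pi(X)\le0$ and $(N,\pi_N)\notin\mathcal S(X)$. Then $\norm X\le2N\beta\le R$, so $\norm{z_N}<\frac12$ and $\norm{z_l-z_{l+1}}\le48N^2r_1$. In this range $\ell(z)\ge2N^2(\norm z^2-r_1^2)$. With $r=\norm{z_1-z_N}$, the Cauchy--Schwarz inequality gives
\[
f_\pi(X)\ge2Nr^2-2N^3r_1^2-N\beta\big(r+\tfrac12\big)\ge-N\beta^2\big(\tfrac18+\tfrac1{128}+\tfrac1{32}\big)\ge\tfrac12f^*.
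\]
Thus every point with $(N,\pi_N)\notin\mathcal S(X)$ retains at least half of the initial error.
\end{proof}

\subsection{Proof of the lower bounds for coordinates and pairs}
Both parts of Theorem~\ref{thm:stair} use one construction. Its variables are $x_j\in\R^n$, $j\in[N]\times[\nu]$. In part~(a), $n=1$ and these are coordinates of the blocks with one column. In part~(b), $n=2$ and we take $\delta=1$. Put
\[
\kappa_0=1+\delta,\quad a=\sqrt{\kappa_0}+1,\quad b=\sqrt{\kappa_0}-1,\quad M=12N,\quad Y=(2M)^{a/b},\quad\mu_0=\frac1{2Y^2},
\]
together with $R^2=CM/(\epsilon\mu_0)$ and $\nu=\lceil40NR^2\rceil$. The numbers $Y$, $R$ and $N\nu$ are at most $(CN)^{C/\delta}$. Unused variables receive the term $\frac{\mu_0}2\norm{\cdot}^2$.

Below we choose $C^2$ functions $\rho\ge1$ and $V\ge0$ on $\R^n$ such that
\begin{align}\label{eq:rho}
\rho(z)<6\ \text{ if }\norm z<1,\qquad\rho(re_1)\ge r\ \text{ and }\ V(re_1)=0\ \text{ if }r\ge0.
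\end{align}
Define
\begin{align*}
G(t,x)&=\frac{(M\zeta(x/R)-t)^2}{2M}+\sum_{l=1}^N\big(t-6(l-1)\big)_+^a\,\rho(x_{(l,\pi_l)})^{-b},\\
f_\pi(x)&=\min_{t\in\R}G(t,x)+\sum_jV(x_j)+\frac{\mu_0}2\norm x^2.
\end{align*}

\begin{lemma}[Auxiliary lemma]\label{lem:stair}
The family $\{f_\pi\}$ needs $N$ queries. Each $f_\pi$ is $C^2$, and for every $x$ there are numbers $0\le\Psi_j\le\rho(x_j)/a$ such that
\begin{align}\label{eq:sand}
\bigoplus_j\big(\kappa_0^{-1}\Lambda_j+E_j+(1-\epsilon)\mu_0I\big)\preceq\nabla^2f_\pi(x)\preceq\bigoplus_j\big(\Lambda_j+E_j+(1+\epsilon)\mu_0I\big).
\end{align}
Here $\Lambda_j=b(b+1)\Psi_j\nabla\rho\nabla\rho^\top/\rho^2$ and $E_j=\nabla^2V-b\Psi_j\nabla^2\rho/\rho$, evaluated at $x_j$.
\end{lemma}
\begin{proof}
Since $a>2$, the function $G$ is $C^2$. It is strongly convex in $t$. So its minimizer $t=t(x)$ is $C^1$, and $\min_tG$ is $C^2$. The Hessian form of $\min_tG$ in a direction $y$ is the minimum over $\sigma\in\R$ of the Hessian form of $G$ in the direction $(\sigma,y)$.

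Write $q_l=(t-6(l-1))_+$ and $\rho_l=\rho(x_{(l,\pi_l)})$. Stationarity reads
\[
\sum_la\,q_l^{a-1}\rho_l^{-b}=\zeta(x/R)-t/M.
\]
It forces $0\le t\le M\zeta(x/R)$, and so each summand is at most $1$. As $b\le a-1$, we get $q_l\le\rho_l$. For $j=(l,\pi_l)$ put $\Psi_j=q_l^a\rho_l^{-b}\le\rho_l/a$. For all other $j$ put $\Psi_j=0$.

\emph{Hessian.} By the choice of $R$, the Hessian form of the first term of $G$ is at least $-\epsilon\mu_0\norm y^2$ for every $\sigma$, and at most $\epsilon\mu_0\norm y^2$ for $\sigma=0$. Terms with $q_l=0$ contribute nothing. If $q_l>0$, let $j=(l,\pi_l)$, $\alpha=\sigma/q_l$ and $\beta=\ev{\nabla\rho,y_j}/\rho_l$. The contribution of this term is
\[
\Psi_j\big[a(a-1)\alpha^2-2ab\alpha\beta+b(b+1)\beta^2\big]-b\Psi_j\ev{y_j,\nabla^2\rho\,y_j}/\rho_l.
\]
The bracket equals $b(b+1)\beta^2$ at $\alpha=0$. Since $a-1=b+1=\sqrt{\kappa_0}$ and $ab=\kappa_0-1$, its minimum over $\alpha$ is $b(b+1)\beta^2/\kappa_0$. This proves \eqref{eq:sand}.

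\emph{Hiding.} Let $\mathcal S(x)=\{j:\norm{x_j}\ge1\}$ if $\norm x\le2R$, and let it be empty otherwise. It has at most $4R^2$ elements. Define $f_{\pi,k}$ by keeping only the terms $l\le k$ in $G$. On the open set $\norm{x_{(k,\pi_k)}}<1$ we have $q_k<6$, so $t<6k$ and $f_\pi=f_{\pi,k}$. On the open set $\norm x>2R$ both minima over $t$ vanish. Thus Lemma~\ref{lem:hide} applies.

\emph{Gap.} We have $f_\pi\ge0$ and $f_\pi(0)\le M/2=6N$. Take $x_{(l,\pi_l)}=Ye_1$ for all $l$, all other variables zero, and $t=M\zeta(x/R)$. This gives
\[
f^*\le NM^aY^{-b}+N/4\le N/2.
\]
Now let $(N,\pi_N)\notin\mathcal S(x)$. If $\norm x>R$, then $f_\pi(x)\ge\mu_0R^2/2\ge M$. Otherwise $t<6N=M/2$, and $f_\pi(x)\ge M/8=3N/2$. In both cases $f_\pi(x)-f^*\ge N\ge\frac16(f_\pi(0)-f^*)$. The same bound at $x=0$ shows that the initial error is positive.
\end{proof}

It remains to choose $\rho$ and $V$. Let $\rho_0$ be the $C^2$ function on $\R$ with $\rho_0=1$ on $(-\infty,-3]$ and $\rho_0''(y)=(1-|y+2|)_+$. Then $0\le\rho_0'\le1$, and $\rho_0(y)=y+3$ for $y\ge-1$. Let $V_0$ be the $C^2$ function with $V_0=0$ on $(-\infty,0]$ and $V_0''(y)=\min\{y_+,1\}$.

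\begin{proof}[Proof of Theorem~\ref{thm:stair}(a)]
Take $\rho=\rho_0$ and $V(y)=V_0(-y)$. These satisfy \eqref{eq:rho}. Since $V''=1$ on the support of $\rho''$, we have $0\le E_j\le1$. Also $0\le\Lambda_j\le1$. By \eqref{eq:sand}, Assumption~\ref{asm:local} holds with a diagonal matrix and the factor $\kappa_0\le\kappa$, and $L/\mu\le6/\mu_0\le(CN)^{C/\delta}$. Lemma~\ref{lem:stair} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(b)]
Write a block as $(y,z)$. Let $p=(y+2,z)$ and $\lambda=\ln(1/\mu_0)+C=O(\ln N)$. Take
\[
\rho(y,z)=\rho_0\Big(2(y+2)-\sqrt{1+\norm p^2}\Big),\qquad V(y,z)=e^{2\lambda}\int_\R V_0(\xi z-y)\,e^{-\lambda|\xi|}\,d\xi.
\]
These satisfy \eqref{eq:rho}. The first two derivatives of $\rho$ are bounded by absolute constants. Hence so are the terms of \eqref{eq:sand} that contain $\Psi_j$.

\emph{The function $V$.} Its Hessian is the average over $c\in(0,1)$ of the matrices
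\[
\Sigma(\mathcal I)=e^{2\lambda}\int_{\mathcal I}(-1,\xi)^\top(-1,\xi)\,e^{-\lambda|\xi|}\,d\xi,\qquad\mathcal I=\{\xi:\xi z-y>c\}.
\]
The set $\mathcal I$ is empty, a half-line or $\R$. For $\mathcal I=(\xi_0,\infty)$ with $\xi_0\ge0$, put $\theta=e^{(2-\xi_0)\lambda}/\lambda$. The moments of the exponential distribution give
\[
\det\Sigma=\theta^2/\lambda^2,\qquad\tr\Sigma\le\theta(\xi_0+2)^2.
\]
If $\xi_0\le3$, the condition number of $\Sigma$ is at most $(\tr\Sigma)^2/\det\Sigma\le625\lambda^2$. If $\xi_0>3$, then $\tr\Sigma\le25e^{-\lambda}\le\mu_0$. If $\mathcal I\supset(0,\infty)$, then $\Sigma(\mathcal I)\succeq\Sigma((0,\infty))$, and its trace is at most twice as large. Reflected sets behave in the same way. So $\Sigma(\mathcal I)+\mu_0I$ always has condition number $O(\lambda^2)$, and the same is true of the average $\nabla^2V+\mu_0I$.

\emph{The region $y\le|z|-1$.} Here every $\mathcal I$ contains $(1,\infty)$ or its reflection, so $\nabla^2V\succeq\frac{e^\lambda}{9\lambda^3}I$. If the constant in $\lambda$ is large enough, the terms containing $\Psi_j$ lie between $-\frac12\nabla^2V$ and $\frac12\nabla^2V$.

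\emph{The region $y>|z|-1$.} Here $1<y+2\le\sqrt{1+\norm p^2}\le\sqrt2\,(y+2)$. So the argument of $\rho_0$ is positive, and $\rho$ is within absolute constant factors of $\sqrt{1+\norm p^2}$. Moreover,
\[
\norm{\nabla\rho}\le3,\qquad\ev{\nabla\rho,\,p/\norm p}\ge\sqrt2-1.
\]
The matrix $-\nabla^2\rho$ is positive semidefinite. Its largest eigenvalue is $(1+\norm p^2)^{-1/2}$, with eigenvector orthogonal to $p$. Hence the eigenvalues of $\nabla\rho\nabla\rho^\top-\rho\nabla^2\rho$ lie between two positive absolute constants. On each side of \eqref{eq:sand}, the terms containing $\Psi_j$ therefore sum to a matrix within constant factors of $\Psi_j\rho^{-2}I$.

In both regions, the largest eigenvalue of the $j$th upper block in \eqref{eq:sand} is at most $C\lambda^2$ times the smallest eigenvalue of the $j$th lower block. So Assumption~\ref{asm:local} holds with scalar blocks and $\kappa\le C\ln^2N$. Finally, $L/\mu\le Ce^{2\lambda}/\mu_0\le N^C$. Lemma~\ref{lem:stair} completes the proof.
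\end{proof}

\subsection{Proof of the classification}
\begin{proof}[Proof of Theorem~\ref{thm:class}]
For the lower bound, take the largest integer $N$ with $(CN)^{C/\delta}\le\min\{w,Q\}$, where $C$ is large enough that this also implies $34N^2\le Q$. If $N\ge2$, apply Theorem~\ref{thm:kron} when $w=m$ and Theorem~\ref{thm:stair}(a) when $w=s$. Otherwise the claim is trivial for small $c_\kappa$.

For the upper bound, use Nesterov's method if $Q\le w$, and Corollary~\ref{cor} if $Q>w$ and $s=0$. In the remaining case write $x=(u,X)$, where $u\in\R^s$ collects the blocks with one column. Let $x^0=(u^0,X^0)$ have error $\Delta>0$, and put $r=\norm{\nabla f(x^0)}/\mu$. Then $\Delta\ge\mu r^2/(2Q)$, and the ball $\mathcal B$ of radius $r$ around $u^0$ contains $u^*$.

For $u\in\mathcal B$, the function $f(u,\cdot)$ satisfies Assumptions~\ref{asm:f}, \ref{asm:local} and~\ref{asm:rigid}(a). Its minimizer $X^*(u)$ is within distance $2Qr$ of $X^0$. By Theorem~\ref{thm:upper}, $O(K^{4\kappa+8}\ln(2Q))$ steps from $X^0$ produce a point $X(u)$ with
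\[
\norm{X(u)-X^*(u)}\le\frac r{200Q^3},\qquad\text{and hence}\qquad\norm{\nabla_Xf(u,X(u))}\le\frac{\mu r}{200Q^2}.
\]

Run the center-of-gravity method on $\mathcal B$. At a center $u$, discard all $u'$ with $\ev{\nabla_uf(u,X(u)),u'-u}\ge0$. Since $\norm{X^*(u')-X(u)}\le5Qr$, convexity shows that every discarded point satisfies
\[
\min_Xf(u',X)\ge f(u,X(u))-\Delta/20.
\]
On the other hand, $L$-smoothness gives $\min_Xf(u',X)\le f^*+\Delta/20$ for all $u'$ in the set $u^*+\frac1{9Q}(\mathcal B-u^*)$.

By Gr\"unbaum's theorem \cite{grunbaum}, a cut through the center of gravity of a convex body retains at most a fraction $1-\exp(-1)$ of its volume. So a point of the last set is discarded within $O(s\ln(2Q))$ cuts, and the best pair $(u,X(u))$ has error at most $\Delta/10$. The total number of queries is
\[
O\big(sK^{7\kappa+14}\ln^2(2Q)\ln(KQ)\big)\le C_\kappa w^{C_\kappa}\ln^3(2Q).\qedhere
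\]
\end{proof}
\end{document}
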